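# Zero-Sum Games on Which the Lemke-Howson Algorithm, and Every Path with Few Missing Labels, Needs Exponentially Many Steps

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Lemke-Howson algorithm solves a game by following a path on which one complementarity condition, or label, may fail. We construct nondegenerate $n\times n$ zero-sum games on which it needs at least $2^{n-O(\sqrt n)}$ pivots for every choice of the label. The best such bound that we know in the literature is about $1.435^n$, for games that are not zero-sum.

More generally, for each $s=o(n/\log n)$ we construct zero-sum games in which any fixed set of $s$ labels may be dropped, and yet every polygonal path from a pure strategy pair to the equilibrium has at least $2^{n-o(n)}$ pieces. This bounds Dantzig's self-dual parametric algorithm whenever its parameter gives nonnegative bonuses to at most $s$ strategies. If the $s$ missing labels may change along the path, a second family of games forces $2^{\Omega(n/s)}$ pieces.

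## 1. Introduction

Lemke and Howson (1964) compute an equilibrium of a two-person game by complementary pivoting. A zero-sum game with payoff matrix $A\in\Re^{n\times n}$ is also a linear program, namely the case $\theta=0$ of

$$\text{minimize}\quad v-\theta d^Ty \tag{1.1a}$$

$$\text{subject to}\quad ve-Ay\ge\theta f \tag{1.1b}$$

$$e^Ty=1,\quad y\ge0, \tag{1.1c}$$

where $e$ is the vector of ones. For $f,d\ge0$, program (1.1) describes the game in which row $i$ earns a bonus $\theta f_i$ and column $j$ a bonus $\theta d_j$. The self-dual parametric algorithm of Dantzig (1963) solves it by lowering $\theta$ from a large value to zero. A bonus on a single strategy gives the Lemke-Howson path; see Herings and Peeters (2010).

Lustig (1987) showed that on a nondegenerate linear program the self-dual algorithm and the algorithm of Lemke (1965) trace the same path. What the user still controls is which complementarity conditions to relax, and by how much. We ask whether a good choice can make the path short when only part of the conditions are relaxed.

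Murty (1978, 1980) showed that one prescribed choice can give an exponential path, for complementarity problems and for linear programs respectively. The Lemke-Howson algorithm, however, offers $2n$ choices, which can be run in parallel, so a hard game must defeat all of them.

Morris (1994) found polytopes on which every Lemke path is long. They yield games whose shortest path has length of order $(1+\sqrt2)^{n/4}$; see Savani and von Stengel (2016). Savani and von Stengel (2006) found $n\times n$ games whose shortest path has length of order $((1+\sqrt5)/2)^{3n/4}\approx1.435^n$. Goldberg, Papadimitriou and Savani (2013) proved that finding the endpoint of any one of the paths is PSPACE-complete. None of these constructions is zero-sum.

For linear programs, the closest results concern shadow paths. Black (2024) gave a polytope and a starting vertex from which every shadow path to the optimum is exponential. Black and Xue (2026) obtained such a bound for all coherent monotone paths of a linear program. A Lemke-Howson path of a zero-sum game is a parametric simplex path, so their constructions suggest another route to a lower bound for one missing label. They concern straight-line changes of the objective on a fixed polytope. Our bounds allow many conditions to be relaxed on both the primal and the dual side, by amounts that vary arbitrarily along the path.

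Call a pure strategy a *missing label* of a strategy pair if it is played with positive probability but is not a best response. We prove two theorems. In each, the game is zero-sum and nondegenerate, has integer entries of $O(n^2)$ bits, and depends only on $n$ and $s$.

(I) If $n$ exceeds a constant times $s\log 2s$, there is a game with the following property. For every set $T$ of at most $s$ labels, every polygonal path from a pure pair to the equilibrium that misses only labels in $T$ has at least $2^{\,n-O(\sqrt{sn\log 2s})}$ pieces.

(II) If $n$ exceeds a constant times $s$, there is a game in which every polygonal path between such endpoints that misses at most $s$ labels at each point has $2^{\Omega(n/s)}$ pieces. Here the missing labels may change freely.

With $s=1$, statement (I) gives $2^{n-O(\sqrt n)}$ Lemke-Howson pivots for every label. It also gives $2^{n-o(n)}$ self-dual pivots on (1.1) for every nonzero $(f,d)\ge0$ with at most $s=o(n/\log n)$ positive entries. This range of $s$ is best possible up to the logarithm, since one segment suffices when all $2n$ labels may be missing. We make no claim about dense vectors $(f,d)$.

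Section 2 describes the two algorithms as paths; Section 3 constructs the games and proves the bounds; Section 4 works through two parts of the construction.

## 2. Algorithm Descriptions

The row player chooses a probability vector $x$ to maximize $x^TAy$, and the column player chooses $y$ to minimize it. The *labels* are the $2n$ pure strategies. A pair $(x,y)$ is an equilibrium exactly when no label is missing. The game is *nondegenerate* if no mixed strategy has more pure best responses than positive entries.

A *polygonal path* is a continuous, piecewise affine map $t\mapsto(x(t),y(t))$ from $[0,1]$ to the strategy pairs. A pair is *$s$-sparse* if at least one of $x,y$ has at most $s$ positive entries.

For the Lemke-Howson algorithm, add constants to $A$ and to $-A$ to obtain positive matrices $A'$ and $A''$, and put

$$P=\{x\ge0:(A'')^Tx\le e\},\qquad Q=\{y\ge0:A'y\le e\}. \tag{2.1}$$

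The complementarity conditions are $x_i(1-(A'y)_i)=0$ for each row and $y_j(1-((A'')^Tx)_j)=0$ for each column. The algorithm drops the condition of one label $\ell$. From $(0,0)$ it follows the edges of $P\times Q$ on which all the other conditions hold, one edge per pivot, until the dropped condition holds again.

After two pivots each of $x,y$ has exactly one positive entry, and neither vanishes later. Each edge changes only one of the two vectors. Scaling them to probability vectors therefore gives a polygonal path from a pure pair to an equilibrium. This path has at most one piece per pivot, and only $\ell$ can be missing on it.

For the self-dual algorithm, let $(f,d)\ge0$ be nonzero, and let $T$ be the set of labels at which it is positive. The dual of (1.1) is

$$\text{maximize}\quad u+\theta f^Tx\quad\text{subject to}\quad A^Tx-ue\ge\theta d,\quad e^Tx=1,\quad x\ge0. \tag{2.2}$$

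The algorithm starts from a basis that is optimal for all large $\theta$; we do not count the work of finding it. It lowers $\theta$ as far as the basis stays optimal, pivots to another basis that is optimal at that value, and repeats until $\theta=0$.

Between pivots, the optimal pair $(x,y)$ is affine in $\theta$. At a pivot, the segment joining the old and the new pair consists of optimal pairs. Thus $p$ pivots give a polygonal path of optimal pairs with at most $2p+1$ pieces, however ties are broken. This is the same count that Lustig obtains for Lemke's algorithm.

Only labels in $T$ can be missing on this path. Indeed, if $x_i>0$ and $f_i=0$, then $(Ay)_i=v\ge(Ay)_l$ for every $l$, and the same reasoning applies to columns. For large $\theta$, the vector $x$ is supported in $T$ if $f\ne0$, and $y$ is supported in $T$ if $d\ne0$. So the path starts at a $|T|$-sparse pair.

## 3. Proof of the Lower Bounds

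We first build a circuit whose output oscillates exponentially often, even if some of its gates behave arbitrarily. We then build a game in which every path with few missing labels has to run the circuit.

For an integer $B\ge2$ and $S\in[0,1]$, define

$$\varphi_B(S)=2^{B-4}\max\{0,\ \operatorname{dist}(S,2^{2-B}\mathbb Z)-2^{-B}\}. \tag{3.1}$$

This function takes values in $[0,1/16]$. It equals $0$ at the even multiples of $2^{1-B}$ and $1/16$ at the odd multiples.

A *circuit* has a source $D$ and gates $1,\dots,G$. Gate $k$ has an *order* $B_k\ge2$, an output $o_k$ and an input $S_k$. The input is a fixed convex combination of $D,o_1,\dots,o_{k-1}$. A *run* assigns to $D,o_1,\dots,o_G$ continuous functions from a time interval to $[0,1]$. Gate $k$ is *correct* at a given time if

$$|o_k-\varphi_{B_k}(S_k)|\le 1/128. \tag{3.2}$$

It is *faulty* in a run if it is incorrect at some time.

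A *layer* is a set of gates with a common order and a common input, and its output is the mean of their outputs. A layer is *sound* in a run if at each time at most a fraction $1/128$ of its gates are incorrect. A single gate that is not faulty is a sound layer.

We say that a function *changes by $a$* over an interval if its values at the endpoints differ by at least $a$. A *swing* of a layer, or of any part of the circuit with one input and one output, is a time interval with two properties:

- throughout the interval, the input stays in some range of length $2^{-14}$;
- over the interval, the output changes by $1/32$.

Intervals are called *separate* if their interiors are disjoint.

**Lemma 3.1.** *For a sound layer of order $B\ge15$, every interval over which the input changes by $2^{-13}$ contains $2^{B-15}$ separate swings.*

**Proof.** Let $S$ be the input and $h=2^{1-B}\le2^{-14}$. Suppose that $S$ is larger at the right endpoint; the other case is symmetric. Between its two endpoint values lie at least $2^{B-14}-1\ge2^{B-15}$ cells $[jh,(j+1)h]$.

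For each cell, let $t''$ be the first time at which $S=(j+1)h$, and let $t'$ be the last earlier time at which $S=jh$. The intervals $[t',t'']$ are separate, and on each of them $S$ stays in its cell. By soundness, the output is always within $1/64$ of $\varphi_B(S)$. So it changes by $1/16-2/64=1/32$ over $[t',t'']$. ∎

Fix $s\ge1$ and $B\ge15$. A *module of height $0$* is one gate of order $B$. A *module of height $q\ge1$* is a sequence

$$\text{layer},\quad M',\quad\text{layer},\quad M'',\quad\text{layer}.$$

Here $M'$ and $M''$ are modules of height $q-1$, and each layer has $128\min\{2^q,s\}$ gates of order $15$. The module has the input of its first layer and the output of its last layer.

Each of $M',M''$ takes as input the output $U$ of the layer before it. If the output of that submodule is $O$, the layer after it has the input

$$(127U+O)/128. \tag{3.3}$$

The term $U$ is a bypass, which carries the signal on when the submodule has been destroyed.

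**Lemma 3.2.** *Suppose that a module of height $q$ has $m$ faulty gates, where $m\le s$ and $m<2^q$. Then every interval over which its input changes by $2^{-13}$ contains $2^{(B-15)(2^q-m)}$ separate swings of the module.*

**Proof.** For $q=0$ we have $m=0$, and the claim is Lemma 3.1. Let $q\ge1$. Each of the three layers has at least $128m$ gates, so each is sound. By Lemma 3.1, the given interval contains a swing $J$ of the first layer. The output $U$ of that layer changes by $1/32$ over $J$.

Let $M'$ have $m'$ faulty gates. We claim that $J$ contains at least $2^{(B-15)(2^{q-1}-m')}$ separate intervals over which (3.3) changes by $2^{-13}$.

*Case 1: $m'<2^{q-1}$.* By induction, $J$ contains that many separate swings of $M'$. On each of them $U$ varies by at most $2^{-14}$, while $O$ changes by $1/32$. Hence (3.3) changes by $2^{-12}-2^{-14}>2^{-13}$.

*Case 2: $m'\ge2^{q-1}$.* One interval is enough, and we take $J$. Since $0\le O\le1$, the quantity (3.3) changes by $(127/32-1)/128>2^{-13}$ over $J$.

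This proves the claim. By Lemma 3.1, each of these intervals contains a swing of the second layer. In each such swing, repeat the argument for $M''$, which has $m''$ faulty gates, and then apply Lemma 3.1 to the third layer. We obtain at least

$$2^{(B-15)(2^q-m'-m'')}\ge2^{(B-15)(2^q-m)}$$

separate swings of the third layer. They all lie in $J$, where the input of the module stays in a range of length $2^{-14}$. They are therefore swings of the module. ∎

We now turn a circuit into a game. Take any circuit with $G\ge8s$ gates and any $n\ge\sum_k(B_k+2)$. Note that $n\ge4G\ge32$.

Divide the $n$ rows and $n$ columns into $2G$ *blocks*. Gate $k$ has a block with rows and columns $(k,0),\dots,(k,B_k)$, of which row and column $(k,0)$ are called *idle*. The remaining strategies form $G$ *clock blocks*, each with at least one row and one column. Write $X_k$ and $Y_k$ for the probabilities that $x$ and $y$ give to block $k$.

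The signals of the circuit are the following linear functions of $y$:

$$D=\sum_{k\text{ clock}}Y_k,\qquad o_k=\frac G2\,y_{k,B_k}. \tag{3.4}$$

They determine the inputs $S_k$. For a gate $k$ and $1\le i\le B_k$, put

$$\mu_{ki}=\begin{cases}8G&\text{if }i<B_k;\\ 8G\cdot2^{-B_k}&\text{if }i=B_k,\end{cases}\qquad z_{ki}=\mu_{ki}y_{ki},\qquad c_i=\frac{4^{-i}}{8G}, \tag{3.5a}$$

$$w_{ki}=2^{-i}-S_k+2\sum_{j=1}^{i-1}z_{kj}+z_{ki}, \tag{3.5b}$$

$$F_k(x,y)=\sum_{i=1}^{B_k}\bigl(c_iz_{ki}-x_{ki}w_{ki}\bigr). \tag{3.5c}$$

Let $\varepsilon=2^{-5n}$. The function

$$\sum_{k=1}^{2G}X_kY_k+\frac{D}{2G}+\sum_{k=1}^G\varepsilon^kF_k(x,y) \tag{3.6}$$

is affine in $x$ and affine in $y$. On strategy pairs it therefore equals $x^TA^*y$, where the entries of $A^*$ are its values at the pure pairs. Call a matrix $A$ *admissible* if each of its entries is within $\varepsilon^{G+1}$ of the corresponding entry of $A^*$. In the next three lemmas, $A$ is any admissible matrix.

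At a pure pair we have $\sum_iz_{ki}\le8G$ and $0\le S_k\le G/2$. Hence $|F_k|\le20G$ at all pairs. Put $b_k=1/(2G)$ for clock blocks and $b_k=0$ for gate blocks. Up to an error of at most $41G\varepsilon\le\delta:=1/(100G)$,

$$\text{a row of block }k\text{ earns }Y_k+\frac D{2G},\qquad\text{a column of block }k\text{ costs }X_k+b_k. \tag{3.7}$$

A block is *intact* at a pair if none of its labels is missing there. An *$s$-path* is a polygonal path from an $s$-sparse pair to an equilibrium with at most $s$ missing labels at each point.

**Lemma 3.3.** *Every $s$-path has a time interval $I$ over which $D$ changes by $1/4$, and throughout which:*

*(a) every gate block has $X_k\ge1/(4G)$;*

*(b) every intact gate block has $Y_k\ge0.48/G$;*

*(c) every block has $Y_k\le1.2/G$.*

**Proof.** Let $\alpha=\max_kY_k$ and $\beta=\min_k(X_k+b_k)$, both taken over all blocks. Then $\alpha\ge1/(2G)$ and $\beta\ge0$. An intact block with $X_k>0$ contains a best-response row, so by (3.7) it satisfies

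$$Y_k\ge\alpha-2\delta\ge0.48/G. \tag{3.8}$$

If $\beta>0$, then all $G$ gate blocks have $X_k>0$, and at least $G-s>s$ of them have $Y_k>0$. Such a pair is not $s$-sparse. So $\beta=0$ at the start of the path.

By giving probability $3/(4G)$ to each gate block and $1/(4G)$ to each clock block, the row player secures $3/(4G)-\delta$. At an equilibrium every column thus costs at least this much, and $\beta\ge3/(4G)-2\delta>1/(2G)$. All blocks then have $X_k>0$ and are intact. By (3.8), $D\ge0.48$ at the end of the path.

Let $t_0$ be the last time at which $\beta=1/(4G)$, and let $I=[t_0,1]$. On $I$ we have $\beta\ge1/(4G)$, which gives (a), and (3.8) then gives (b). At least $7G/8$ blocks satisfy (3.8), so $\alpha\le8/(7G)+2\delta\le1.2/G$. This is (c).

At time $t_0$, some column costs at most $1/(4G)+\delta$, while every clock column costs at least $1/(2G)-\delta$. Hence every intact clock block has $Y_k=0$. By (c), $D\le1.2s/G\le0.15$ at that time. ∎

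The next lemma shows that an intact block does its job whatever the other blocks do.

**Lemma 3.4.** *If the block of gate $k$ is intact at a pair with $X_k\ge1/(4G)$, $Y_k\ge0.48/G$ and $0\le S_k\le1$, then gate $k$ is correct at that pair.*

**Proof.** We drop the subscript $k$. Put

$$g_i=c_i-x_i-2\sum_{j>i}x_j,\qquad\eta=2^{4-4n}.$$

Since $B,G\le n$ and $768n^2<4^n$, we have

$$6B\eta<c_B. \tag{3.9}$$

Every bound on $\eta$ used below follows from (3.9).

Compare row $i\ge1$ of the block with the idle row. The only term of (3.6) that distinguishes them is $\varepsilon^kF_k$, and passing from $A^*$ to $A$ adds an error of at most $2\varepsilon^{G+1}$.

Compare column $i\ge1$ with the idle column. The first two terms of (3.6) and the terms $F_j$ with $j<k$ do not distinguish them. The terms with $j>k$ and the passage to $A$ add an error of at most $100G\varepsilon^{k+1}\le\varepsilon^k\mu_i\eta$.

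Thus, for some numbers $\eta_i,\eta_i'$ of absolute value at most $\eta$,

$$\text{row }i\text{ earns }\varepsilon^k(w_i+\eta_i)\text{ less than the idle row}, \tag{3.10a}$$

$$\text{column }i\text{ costs }\varepsilon^k\mu_i(g_i+\eta_i')\text{ more than the idle column}. \tag{3.10b}$$

Because the block is intact,

$$x_i>0\ \Longrightarrow\ w_i\le\eta,\qquad y_i>0\ \Longrightarrow\ g_i\le\eta. \tag{3.11}$$

*Step 1: the idle row is played.* Suppose that $x_0=0$. Then $g_1\le c_1-X\le-7X/8$ and $g_B\ge-X$. Since $\mu_B\le\mu_1/4$ and $\eta\le X/8$, column $1$ is strictly cheaper than both the idle column and column $B$. So $y_0=y_B=0$.

Let $p$ be the largest index with $x_p>0$. For $i>p$ we have $g_i=c_i>\eta$, and hence $y_i=0$. Therefore $\sum_{i\le p}z_i=8GY>3$, which gives $w_p>2$. This contradicts (3.11). The idle row is thus a best response, and

$$w_i\ge-\eta\quad\text{for all }i. \tag{3.12}$$

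*Step 2: the idle column is played.* Suppose that $y_0=0$, and let $p$ be the largest index with $y_p>0$. Then $g_p\le\eta<c_p$, so $x_j>0$ for some $j\ge p$. From $w_j\le\eta$ we get

$$\sum_{i\le p}z_i\le S-2^{-j}+\eta\le1.$$

Columns $1,\dots,B-1$ therefore have total probability at most $1/(8G)$. It follows that $y_B\ge1/(4G)$, so $p=j=B$ and $z_B\ge2\cdot2^{-B}$. By (3.5b) and (3.12),

$$w_B=w_{B-1}+z_{B-1}+z_B-2^{-B}\ge2^{-B}-\eta>\eta,$$

which contradicts $x_B>0$. The idle column is thus a best response. Hence $g_i\ge-\eta$, and so $x_i\le c_i+\eta$, for all $i\ge1$.

*Step 3: the block computes $\varphi_B$.* If $z_i>0$, then (3.11) and Step 2 give

$$x_i\ge c_i-\eta-2\sum_{j>i}(c_j+\eta)\ge c_i/3-2B\eta>0,$$

and therefore $w_i\le\eta$. Put $r_0=S$ and $r_i=r_{i-1}-2z_i$, so that $w_i=z_i-(r_{i-1}-2^{-i})$. Together with (3.12), what we have just shown yields

$$\bigl|z_i-\max\{0,\,r_{i-1}-2^{-i}\}\bigr|\le\eta\quad\text{for all }i. \tag{3.13}$$

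Hence $r_i$ is within $2\eta$ of $\Psi_i(r_{i-1})$, where $\Psi_i(r)=\min\{r,\,2^{1-i}-r\}$. Each $\Psi_i$ has Lipschitz constant one, and induction on $i$ gives

$$\Psi_i(\cdots\Psi_1(S)\cdots)=\operatorname{dist}(S,2^{1-i}\mathbb Z)\quad\text{for }0\le S\le1.$$

So $r_{B-1}$ is within $2(B-1)\eta$ of $\operatorname{dist}(S,2^{2-B}\mathbb Z)$. Finally, $o=2^{B-4}z_B$, and (3.13) with $i=B$ gives

$$|o-\varphi_B(S)|\le2^{B-4}\cdot2B\eta<1/128.\qquad∎$$

**Lemma 3.5.** *On the interval $I$ of Lemma 3.3, the signals (3.4) form a run in which each gate is correct whenever its block is intact. If a layer or a module has $N$ separate swings in $I$, then the path has at least $N/32$ pieces.*

**Proof.** By Lemma 3.3(c), every output lies in $[0,0.6]$, so every input lies in $[0,1]$. Parts (a) and (b) of that lemma and Lemma 3.4 give the first claim.

The output of a layer or a module is a linear function of $y$, and on $I$ it takes values in $[0,1]$. Its total variation within $I$ is therefore at most $1$ on each piece of the path. The swings make its total variation at least $N/32$. ∎

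**Lemma 3.6.** *There is a nondegenerate admissible matrix of the form $A^*+2^{-3n}\varepsilon^{G+1}E$, where $E$ has integer entries.*

**Proof.** Suppose that a mixed strategy with $p$ positive entries has $p+1$ best responses. Then some $(p+1)\times p$ submatrix of $A$ or of $A^T$, with a column of ones appended, is singular.

There are at most $2\cdot4^n$ such determinants. Each is a nonzero polynomial of degree at most $n$ in the entries of $E$. Their product has degree less than $2^{3n}$, so it is nonzero at some $E$ with entries in $\{0,1,\dots,2^{3n}\}$. ∎

In both circuits used below, the coefficients of the inputs have a common denominator of $O(\log n)$ bits. Since $G\le n$, clearing denominators in Lemma 3.6 gives an integer matrix with entries of $O(n^2)$ bits and the same best responses. It remains to choose the sizes. We have not tried to make the constants small.

**Theorem 1.** *Let $s\ge1$, $\lambda=\log_2 2s$ and $n>160000\,s\lambda$. There is a nondegenerate $n\times n$ zero-sum game, with integer entries of $O(n^2)$ bits, that has the following property. For every set $T$ of at most $s$ labels, every polygonal path from an $s$-sparse pair to an equilibrium that misses only labels in $T$ has at least*

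$$2^{\,n-400\sqrt{sn\lambda}} \tag{3.14}$$

*pieces.*

**Proof.** Let $R=\sqrt{sn\lambda}$, so that $n>400R$ and $R>400s\lambda$. Let $L$ be the power of two with

$$\frac R{160\lambda}<L\le\frac R{80\lambda},$$

and put $B=\lfloor n/L-13056\lambda\rfloor-2$. Then $L>2s$. Also $n/L>32000\lambda$, so $B\ge15$.

The circuit is one module of height $\log_2L$ with input $D$. It contains $L$ modules of height $0$. The number of gates in its layers is

$$\sum_{q=1}^{\log_2L}\frac L{2^q}\cdot384\min\{2^q,s\}\le384L(\log_2s+2)\le768L\lambda.$$

Thus $\sum_k(B_k+2)\le L(B+2)+17\cdot768L\lambda\le n$. The three outermost layers show that $G\ge384s$. So the circuit defines a game of order $n$, which we choose as in Lemma 3.6.

A path as in the theorem is an $s$-path. By Lemma 3.5, a gate can be faulty on $I$ only if its block meets $T$, so at most $s<L$ gates are faulty. The source changes by $1/4$ over $I$. By Lemmas 3.2 and 3.5, the binary logarithm of the number of pieces is at least

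$$(B-15)(L-s)-5\ \ge\ n-13079L\lambda-\frac{sn}L\ \ge\ n-164R-160R.$$

This exceeds $n-400R$. ∎

The descriptions in Section 2 now give two corollaries.

**Corollary 1.** *For every $n>160000$ there is a nondegenerate $n\times n$ zero-sum game, with integer entries of $O(n^2)$ bits, on which the Lemke-Howson algorithm makes at least $2^{\,n-400\sqrt n}$ pivots for each of the $2n$ labels.*

**Corollary 2.** *Let $A$ be the game of Theorem 1, and let $(f,d)\ge0$ be nonzero with at most $s$ positive entries. If the self-dual parametric algorithm solves (1.1) in $p$ pivots, under any rule for breaking ties, then $2p+1$ is at least (3.14).*

An algorithm might also change the set of missing labels as it proceeds. Soundness of a layer only limits the number of gates that are incorrect at one time, so a single wide layer handles this case.

**Theorem 2.** *Let $s\ge1$ and $n\ge2176\,s$. There is a nondegenerate $n\times n$ zero-sum game, with integer entries of $O(n^2)$ bits, in which every polygonal path from an $s$-sparse pair to an equilibrium with at most $s$ missing labels at each point has at least $2^{\,n/(128s)-23}$ pieces.*

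**Proof.** The circuit is one layer with input $D$. It has $G=128s$ gates of order $B=\lfloor n/G\rfloor-2\ge15$. Choose the game as in Lemma 3.6.

By Lemma 3.5, at most $s$ gates are incorrect at each time in $I$, so the layer is sound. By Lemmas 3.3 and 3.1, it has $2^{B-15}$ separate swings in $I$. The path therefore has at least $2^{B-20}\ge2^{\,n/(128s)-23}$ pieces. ∎

Note that this bound is superpolynomial in $n$ whenever $s=o(n/\log n)$.

## 4. An Example

We first show how a missing label moves the source. Set $\varepsilon=0$ in (3.6), so that (3.7) is exact. Let the missing label be a column of gate block $1$ that carries all of $Y_1$. Read backwards from the equilibrium, a path can begin with the following three stages, in which $X_1$ takes up the remaining probability.

| Stage | $X_k$, gates $k\ne1$ | $X_k$, clocks | $Y_k$, gates | $D$ |
|---|---|---|---|---|
| 1 | $\frac3{4G}\to\frac1{2G}$ | $\frac1{4G}\to0$ | $\frac1{2G}$ | $\frac12$ |
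| 2 | $\frac1{2G}$ | $0$ | $\frac1{2G}\to\frac1G$ | $\frac12\to0$ |
| 3 | $\frac1{2G}\to0$ | $0$ | $\frac1G$ | $0$ |

The clock blocks empty in stage 2, while both players still use every gate block. Lemma 3.3 says that no choice of $s$ labels avoids such a sweep of $D$.

Next consider a gate of order $3$, with the error $\eta$ set to zero. Equation (3.13) gives the following values.

| $8S$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $8z_1$ | 0 | 0 | 0 | 0 | 0 | 1 | 2 | 3 | 4 |
| $8z_2$ | 0 | 0 | 0 | 1 | 2 | 1 | 0 | 0 | 0 |
| $8z_3=16\,o$ | 0 | 0 | 1 | 0 | 0 | 0 | 1 | 0 | 0 |

On the eight intervals between these points, the support of $z$ is

$$\emptyset,\quad\{3\},\quad\{2,3\},\quad\{2\},\quad\{1,2\},\quad\{1,2,3\},\quad\{1,3\},\quad\{1\}.$$

A missing label inside the block may destroy this sequence. Two independent copies would survive one label, but each copy would use only half of the strategies, and the bound would be about $2^{n/2}$. With the bypass (3.3), the oscillation counts of the surviving gates multiply. This is why the base in Theorem 1 is $2$.

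## 5. Acknowledgements

Several ingredients come from earlier work. The triangular system (3.5b) is that of Murty (1978), and we read it as an iterated tent map, as in Telgarsky (2015). The first sum in (3.6), which spreads probability over blocks, is the matching-pennies device of Daskalakis, Goldberg and Papadimitriou (2009) and Chen, Deng and Teng (2009). Goldberg, Papadimitriou and Savani (2013) used two copies of a circuit to guard against the choice of label. The redundant layers follow von Neumann (1956), and the nested bypasses are in the spirit of the graphs of Erdős, Graham and Szemerédi (1975).

## 6. Bibliography

Black, A.E. (2024). Exponential lower bounds for many pivot rules for the simplex method, arXiv:2403.04886.

Black, A.E. and Xue, L. (2026). Any proof of polynomial Hirsch must be completely incoherent, arXiv:2607.11628.

Chen, X., Deng, X. and Teng, S.-H. (2009). Settling the complexity of computing two-player Nash equilibria, *Journal of the ACM* **56**, 3.

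Dantzig, G.B. (1963). *Linear Programming and Extensions*, Princeton University Press, Princeton, New Jersey.

Daskalakis, C., Goldberg, P.W. and Papadimitriou, C.H. (2009). The complexity of computing a Nash equilibrium, *SIAM Journal on Computing* **39**, pp. 195-259.

Erdős, P., Graham, R.L. and Szemerédi, E. (1975). On sparse graphs with dense long paths, *Computers and Mathematics with Applications* **1**, pp. 365-369.

Goldberg, P.W., Papadimitriou, C.H. and Savani, R. (2013). The complexity of the homotopy method, equilibrium selection, and Lemke-Howson solutions, *ACM Transactions on Economics and Computation* **1**, 2.

Herings, P.J.-J. and Peeters, R. (2010). Homotopy methods to compute equilibria in game theory, *Economic Theory* **42**, pp. 119-156.

Lemke, C.E. (1965). Bimatrix equilibrium points and mathematical programming, *Management Science* **11**, pp. 681-689.

Lemke, C.E. and Howson, J.T. (1964). Equilibrium points of bimatrix games, *Journal of the Society for Industrial and Applied Mathematics* **12**, pp. 413-423.

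Lustig, I.J. (1987). The equivalence of Dantzig's self-dual parametric algorithm for linear programs to Lemke's algorithm for linear complementarity problems applied to linear programs, Technical Report SOL 87-4, Stanford University.

Morris, W.D. (1994). Lemke paths on simple polytopes, *Mathematics of Operations Research* **19**, pp. 780-789.

Murty, K.G. (1978). Computational complexity of complementary pivot methods, *Mathematical Programming Study* **7**, pp. 61-73.

Murty, K.G. (1980). Computational complexity of parametric linear programming, *Mathematical Programming* **19**, pp. 213-219.

Savani, R. and von Stengel, B. (2006). Hard-to-solve bimatrix games, *Econometrica* **74**, pp. 397-429.

Savani, R. and von Stengel, B. (2016). Unit vector games, *International Journal of Economic Theory* **12**, pp. 7-27.

Telgarsky, M. (2015). Representation benefits of deep feedforward networks, arXiv:1509.08101.

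von Neumann, J. (1956). "Probabilistic logics and the synthesis of reliable organisms from unreliable components," in *Automata Studies* (C.E. Shannon and J. McCarthy, eds.), Princeton University Press, pp. 43-98.
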